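# A short proof that sparse tasks identify independent factors of variation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fumero et al. (2023) state that independent latent factors can be recovered, up to a permutation and component-wise maps, from supervised tasks that each depend on a subset of them. As printed, the statement is false: we exhibit two Gaussian models that satisfy all its hypotheses, generate the same data, and differ by a rotation. We add a variability assumption, the nonlinear form of one due to Lachapelle et al., and prove the whole conclusion in one page. The proof covers nonlinear tasks, both cases of the support condition, and an overestimated latent dimension. Once the factors are sorted by how often tasks use them, the map from learned to true factors is triangular, and independence makes it diagonal. The added assumption serves only to secure a property that the original proof takes for granted and that is necessary for the conclusion.

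## 1 Introduction

When do data determine the hidden factors that produced them? Under nonlinear mixing, independence of the factors is not enough [7], so a further signal is needed. Fumero et al. [1] obtain one from a distribution of supervised tasks that obey two principles:

- *Sufficiency*: the label of a task is a function of a subset of the factors, called its support.
- *Minimality*: no factor can be dropped from the support.

Their main theoretical result [1, Proposition 2.1] asserts that the factors are identifiable if each is isolated by the intersection or the difference of two supports. Their argument first identifies a block of factors for each support. It then compares intersections and differences of blocks, and finally treats surplus dimensions by an entropy computation.

The first stage assumes that features which solve a task retain all the factors in its support. This does not follow from the hypotheses, and the printed proposition fails for that reason. We therefore prove a corrected statement. This paper contributes the following:

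- A counterexample to the printed statement (Section 4), and a condition on the tasks that closes the gap.
- A self-contained proof of the corrected statement (Appendix A), using Fubini's theorem, one term of a determinant, and one-dimensional distribution functions. A single ordering of the factors replaces the separate treatment of intersections, differences and surplus dimensions.
- A characterization, under the original hypotheses alone, of which sparse solutions are disentangled (Appendix B.1).

## 2 Method

### 2.1 Model and assumptions

A *box* is a product of open intervals. The factors $\mathbf z$ have a product law $p=\prod_{i=1}^d p_i$ with full support on a box $\mathcal Z\subseteq\mathbb R^d$. We observe $\mathbf x=g^*(\mathbf z)$, where $g^*$ is a diffeomorphism onto the observation manifold $\mathcal X$.

A task $t$, drawn independently of $\mathbf z$, has a support $S_t\subseteq[d]$ and a label $y_t=f_t^*(\mathbf z)$ in a standard Borel space. All maps are jointly measurable in their arguments, including $t$. Let $\mathcal S$ be the family of supports that have positive probability. *Unlimited data* means that we know the task distribution and the law of $(\mathbf x,y_t)$ for each $t$. The supports are not observed.

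The hypotheses of [1] are:

- **(A1) Sufficiency.** $f_t^*$ is a function of $\mathbf z_{S_t}$.
- **(A2) Minimality.** There is no $S'\subsetneq S_t$ such that $y_t$ is almost surely a function of $\mathbf z_{S'}$.
- **(A3) Supports.** For each $i$ there are $S,S'\in\mathcal S$ with $S\cap S'=\{i\}$ or $S\setminus S'=\{i\}$.

The second case of (A3) follows the explanation in [1, Appendix A] and includes the case $S\triangle S'=\{i\}$. Section 4 rules out a looser reading. Two factors that lie in exactly the same supports also lie in the same intersections and differences. Hence (A3) implies:

- **(Sep) Separation.** Every factor lies in some $S\in\mathcal S$, and for $i\ne j$ some $S\in\mathcal S$ contains exactly one of $i,j$.

The assumption we add is:

- **(V) Variability.** For every $S\in\mathcal S$ and all $\mathbf z,\mathbf z'\in\mathcal Z$ with $\mathbf z_S\ne\mathbf z'_S$,
$$\Pr_t\big(f_t^*(\mathbf z)=f_t^*(\mathbf z')\mid S_t=S\big)=0 .$$

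A single task may confuse many pairs of points. Condition (V) asks that a fixed pair is almost never confused by a random task.

### 2.2 Recovery rule

A *candidate* consists of:

1. features $\hat{\mathbf z}$ with a product law of full support on a box $\hat{\mathcal Z}\subseteq\mathbb R^M$, where $M$ may exceed $d$;
2. a smooth decoder $g:\hat{\mathcal Z}\to\mathcal X$ whose differential is everywhere surjective;
3. for each task, a set $T_t\subseteq[M]$ and a measurable head $f_t(\hat{\mathbf z}_{T_t})$.

The decoder need not be injective. The product law corresponds to the uniform law on a cube through which [1] parametrizes its candidates.

A candidate *fits* if $(g(\hat{\mathbf z}),f_t(\hat{\mathbf z}_{T_t}))$ has the law of $(\mathbf x,y_t)$ for every $t$. By (A1), the true model is a fitting candidate with $T_t=S_t$. The recovery rule is to **choose a fitting candidate that minimizes $\mathbb E|T_t|$**.

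A candidate is *disentangled* if, after its features are renumbered,
$$g(\hat{\mathbf z})=g^*\big(h_1(\hat z_1),\dots,h_d(\hat z_d)\big)$$
for diffeomorphisms $h_i:\hat{\mathcal Z}_i\to\mathcal Z_i$. The decoder then ignores the last $M-d$ features. The observation $\mathbf x$ determines the others as $\hat z_i=h_i^{-1}(z_i)$, which is the axis-aligned, component-wise representation sought in [1].

### 2.3 Theoretical analysis

**Proposition 2.1.** *Assume (A1), (V), and either (A3) or just (Sep). The minimum of $\mathbb E|T_t|$ over fitting candidates is attained and equals $\mathbb E|S_t|$. Every minimizer is disentangled and, after the renumbering, has $T_t=S_t$ almost surely.*

The proof is in Appendix A.

**Remarks.** Condition (V) holds for generic parametric tasks. Suppose that, given $S_t=S$, we have $f_t^*(\mathbf z)=F_S(\theta_t,\mathbf z_S)$, where $\theta_t$ has a density on $\mathbb R^k$ and $F_S$ is real analytic in $\theta$. If any two values of $\mathbf z_S$ are distinguished by at least one $\theta$, then (V) holds, since a nonzero analytic function vanishes only on a null set. This includes linear maps and tanh networks with random weights. It also includes softmax classification, if we take as label the vector of class probabilities, which unlimited data determine. Deterministic labels given by random half-spaces violate (V), but Appendix B.2 obtains the same conclusion for them.

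Write $h=(g^*)^{-1}\circ g$. The proof uses (V) only to show that
$$\text{for almost every }t,\quad h_{S_t}(\hat{\mathbf z})\text{ depends only on }\hat{\mathbf z}_{T_t}. \tag{$\star$}$$
This is the property that [1] treats as a consequence of sufficiency. Under (A1)–(A3) alone, a fitting candidate at least as sparse as the truth is disentangled *if and only if* it satisfies $(\star)$ (Proposition B.1). Any other assumption that makes the recovery rule succeed must therefore imply $(\star)$ for its minimizers.

**Relation to [2] and [4].** The closest earlier proof is that of Lachapelle et al. [2], and [1] describes its proposition as a corollary of their theorem under relaxed assumptions. For linear tasks, (V) is exactly their assumption of intra-support task variability. Matching features to factors through a nonzero term of a determinant, and then using sparsity to turn an inclusion of supports into an equality, is also taken from that line of work [2, 8]. Their proof passes through identifiability up to a linear map. It needs linear heads, a known dimension, and, for every ordered pair $i\ne j$, a support that contains $i$ but not $j$. The last condition excludes $\mathcal S=\{\{1\},\{1,2\}\}$, which (A3) allows.

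Our last step is the fact that a monotone triangular map between product laws acts component-wise. It is a case of the uniqueness of the Knothe–Rosenblatt map [5, 6], and Xi and Bloem-Reddy [4] state it as an identifiability result. We include its short proof. What we add to these ingredients is the direct derivation of $(\star)$ for measurable heads, and the ordering by frequency that connects the sparsity argument to the triangular one.

## 3 Related work

**Identifiability from sparse tasks.** Zheng et al. [9] identify the block of factors relevant to each differentiable task, under span conditions on its Jacobian. Park, Frans and Abbeel [11] treat nonlinear tasks on binary factors of known number. In our setting the factors range over intervals, and neither the tasks nor the heads need to be continuous.

**Set operations on supports.** The argument of [1] adapts that of Locatello et al. [3], who intersect the sets of factors shared by paired observations. Yao et al. [12] give separate rules for intersections, complements and unions of identified blocks. Zheng et al. [10] study the atoms of the Venn diagram of the Jacobian supports of a generator. In their language, (Sep) says that each factor is an atom. Our proof does not need such a calculus. Showing that an indeterminacy is triangular before showing that it is diagonal is also a strategy used with interventional data [13].

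## 4 Counterexamples

**The printed hypotheses do not suffice.** Let $\mathbf x=\mathbf z\sim\mathcal N(0,I_3)$. With indices modulo 3, take three equally likely tasks
$$y_i=z_i+2z_{i+1}.$$
Their supports $\{1,2\},\{2,3\},\{3,1\}$ are sufficient and minimal. Every singleton is both an intersection and a difference of two of them. Now put
$$\tilde{\mathbf z}=R\mathbf z,\qquad R=\frac13\begin{pmatrix}2&2&-1\\-1&2&2\\2&-1&2\end{pmatrix}.$$
The matrix $R$ is orthogonal, so $\tilde{\mathbf z}\sim\mathcal N(0,I_3)$. Substitution gives
$$\mathbf x=R^\top\tilde{\mathbf z},\qquad y_i=2\tilde z_i+\tilde z_{i+1}.$$
This second model satisfies (A1)–(A3) with the same supports, and it gives the same joint law of $(\mathbf x,y_1,y_2,y_3)$. Each $\tilde z_i$ depends on all three coordinates of $\mathbf z$. No procedure can therefore recover the factors of both models up to a permutation and component-wise maps.

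The example also locates the gap: $(\tilde z_1,\tilde z_2)$ solves the first task but does not determine $z_1=(2\tilde z_1-\tilde z_2+2\tilde z_3)/3$. That finitely many linear tasks can defeat sparsity was already noted in [2].

**Membership in a difference is not enough.** The formula displayed in [1] could be read as asking only that $i\in S\triangle S'$. The family $\{\{1,2\},\{3\}\}$ meets that condition. For standard Gaussian factors, however, a rotation of $(z_1,z_2)$ can be absorbed into the decoder and the heads. This preserves the data and (V), so that reading fails even with variability. The same rotation applies to any two factors that no support separates.

## 5 Conclusions

With a variability assumption, the identifiability result of [1] has a short proof. Sparsity makes the change of latent coordinates triangular, and independence makes it diagonal.

**Limitations and future work.** Like the original, the result concerns an idealized recovery from unlimited data. It says nothing about the $L_1$ and entropy penalties used for training in [1]. Our candidates have independent features, which is what excludes duplicates. Condition (V) is sufficient but not necessary, and we have not characterized all task distributions that force $(\star)$.

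## A Proof of Proposition 2.1

There are three steps:

- Variability gives $(\star)$.
- Sparsity makes $h$ triangular.
- Independence makes $h$ diagonal.

Take a fitting candidate and let $h=(g^*)^{-1}\circ g$. Its Jacobian $Dh$ has rank $d$ everywhere. Since the candidate fits, $\mathbf z=h(\hat{\mathbf z})$ has law $p$, and for each $t$,
$$f_t^*(h(\hat{\mathbf z}))=f_t(\hat{\mathbf z}_{T_t})\quad\text{almost surely.}\tag{1}$$

**Step 1: the features of a task determine its factors.** The pair $(S_t,T_t)$ takes finitely many values. Fix a value $(S,T)$ that is taken on a set $A$ of tasks of positive probability. Draw $\hat{\mathbf z}$, and obtain $\hat{\mathbf z}'$ by redrawing the coordinates outside $T$. By (1), each $t\in A$ almost surely gives $h(\hat{\mathbf z})$ and $h(\hat{\mathbf z}')$ the same label. By Fubini's theorem, almost every such pair receives equal labels from almost every $t\in A$. As $\Pr(A)>0$, condition (V) forces $h_S(\hat{\mathbf z})=h_S(\hat{\mathbf z}')$ almost surely. By continuity and full support, this holds for all pairs that agree on $T$, which is $(\star)$.

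**Step 2: $h$ is triangular.** Number the factors so that their frequencies $\nu_i=\Pr(i\in S_t)$ satisfy
$$\nu_1\ge\nu_2\ge\dots\ge\nu_d.$$
Fix any point of $\hat{\mathcal Z}$. There $Dh$ has a nonzero $d\times d$ minor, and the expansion of that minor has a nonzero term. We can thus number the features so that $\partial_ih_i\ne0$ at this point for all $i\le d$.

Now $(\star)$ gives $S_t\subseteq T_t$ almost surely. Hence $\mathbb E|T_t|\ge\mathbb E|S_t|$, and the true model attains this bound. From here on let the candidate be a minimizer, so that $T_t=S_t$ almost surely.

Suppose that $h_i$ depends on $\hat z_j$, where $j\ne i$. By $(\star)$, every $S\in\mathcal S$ that contains $i$ also contains $j$. By (Sep), some support contains $i$, so $j\le d$. By (Sep) again, some support contains $j$ without $i$. Thus $\nu_j>\nu_i$, and so $j<i$. We have shown that
$$z_i=h_i(\hat z_1,\dots,\hat z_i),\qquad i=1,\dots,d.$$
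Since $Dh$ has rank $d$, its diagonal entries $\partial_ih_i$ never vanish. Each has constant sign on the box $\hat{\mathcal Z}$. Replacing $\hat z_i$ by $-\hat z_i$ where needed, we may assume $\partial_ih_i>0$.

**Step 3: $h$ is diagonal.** Assume inductively that $z_j=h_j(\hat z_j)$ for all $j<i$. These maps are strictly increasing, so $\hat{\mathbf z}_{<i}$ is a function of $\mathbf z_{<i}$ and is therefore independent of $z_i$. It is also independent of $\hat z_i$. Conditioning on $\hat{\mathbf z}_{<i}=v$ shows that $h_i(v,\hat z_i)$ has law $p_i$ for almost every $v$. Let $F_i$ be the distribution function of $p_i$. For each such $v$ and every $u\in\hat{\mathcal Z}_i$,
$$F_i\big(h_i(v,u)\big)=\Pr\big(h_i(v,\hat z_i)\le h_i(v,u)\big)=\Pr(\hat z_i\le u).$$
The right side does not involve $v$, and $F_i$ is strictly increasing on $\mathcal Z_i$ by full support. So $h_i(v,u)$ is the same for almost all $v$, and by continuity for all $v$. This completes the induction.

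Each $h_i$ is now a function of one variable with positive derivative. Its image is a subinterval of $\mathcal Z_i$ of full $p_i$-measure, hence all of $\mathcal Z_i$. So $h_i$ is a diffeomorphism, and the candidate is disentangled. ∎

## B Additional results

The proof above uses neither of the following results.

### B.1 The property $(\star)$ is necessary

**Proposition B.1.** *Assume only (A1)–(A3). A fitting candidate with $\mathbb E|T_t|\le\mathbb E|S_t|$ is disentangled if and only if it satisfies $(\star)$.*

*Proof.* Given $(\star)$, Steps 2 and 3 apply without (V) and show that the candidate is disentangled.

Conversely, let the candidate be disentangled, and suppose that $i\in S_t\setminus T_t$. Redrawing $\hat z_i$ redraws $z_i$ alone, and by (1) it almost surely leaves $y_t$ unchanged. By Fubini's theorem, we can then freeze $z_i$ at a suitable value and write $y_t$ almost surely as a function of $\mathbf z_{S_t\setminus\{i\}}$. This contradicts (A2). Hence $S_t\subseteq T_t$, which gives $(\star)$. ∎

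### B.2 Deterministic binary labels

**Proposition B.2.** *Proposition 2.1 remains true if (V) is replaced by the following condition. Given $S_t=S$, the label is $y_t=\mathbf 1[w^\top\mathbf z_S>b]$, where $(w,b)$ has a positive density on the open set $\Omega=\{(w,w^\top\mathbf z_S):w\ne0,\ \mathbf z\in\mathcal Z\}$.*

*Proof.* Fix $S\in\mathcal S$ and a fitting candidate. Let $N(\hat{\mathbf z})$ index the nonzero columns of $Dh_S(\hat{\mathbf z})$. This matrix has rank $|S|$, so $|N(\hat{\mathbf z})|\ge|S|$. For $w\ne0$ put
$$\Phi(\hat{\mathbf z},w)=\big(w,\,w^\top h_S(\hat{\mathbf z})\big).$$
This is a submersion. It maps onto $\Omega$, because $h(\hat{\mathcal Z})$ is connected and dense in $\mathcal Z$.

Suppose that task $t$ has parameters $\Phi(\hat{\mathbf z},w)$ and that $w^\top\partial_jh_S(\hat{\mathbf z})\ne0$. Then the label takes different constant values near the two points $\hat{\mathbf z}\pm\varepsilon e_j$, for small $\varepsilon>0$. By (1), $j\in T_t$.

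For Lebesgue-almost every $(\hat{\mathbf z},w)$, we have $w^\top\partial_jh_S(\hat{\mathbf z})\ne0$ for all $j\in N(\hat{\mathbf z})$. A submersion is locally a projection, so by Fubini's theorem almost every fibre of $\Phi$ contains such a pair. Thus almost every task with support $S$ has $T_t\supseteq N(\hat{\mathbf z})$ for some $\hat{\mathbf z}$. It follows that $|T_t|\ge|S_t|$ almost surely. The true model is therefore a minimizer, and every minimizer has $|T_t|=|S_t|$ almost surely.

Consider a minimizer, and suppose that $|N|>|S|$ at some point. Then, on a nonempty open set of pairs $(\hat{\mathbf z},w)$, more than $|S|$ of the numbers $w^\top\partial_jh_S(\hat{\mathbf z})$ are nonzero. The image of this set under $\Phi$ is open, so $|T_t|>|S_t|$ with positive probability, a contradiction. Hence $|N|=|S|$ everywhere.

A nonzero column stays nonzero nearby, so $N$ is locally constant, and therefore constant on the box. Thus $h_S$ depends only on $\hat{\mathbf z}_N$, and $T_t=N$ for almost every task with support $S$. This is $(\star)$, and Steps 2 and 3 finish the proof. ∎
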